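\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\p}{\mathcal{P}}
\newcommand{\sP}{\mathcal{SP}}
\newcommand{\KM}{\mathcal{K}}
\newcommand{\DB}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Staircase Mechanisms Are Optimal for Integer-Valued Histogram Queries in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Staircase noise is known to be the optimal $\e$-differentially private additive noise for real-valued vector queries. Histograms are integer-valued, and for integer-valued queries the corresponding statement can fail. We prove that it holds on every lattice built from the root lattices $A_n$ by nested $\ell^1$ and $\ell^\infty$ sums, for every integer sensitivity $\D$, every $\e>0$, and every nondecreasing cost function of the norm of the error. This covers a histogram with any number of bins under either notion of neighboring databases, histograms with public group totals, and the one-way marginals of categorical data. The optimal noise is one of $\D$ explicit distributions. As the database grows, it is minimax optimal among all mechanisms with outputs in the lattice, additive or not. The main tool is a normalized matching theorem for the spheres of these lattices. The same proof recovers the real-valued theorem for all norms.
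\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \cite{DMNS06} limits how much one individual can change the distribution of a released statistic. It is usually achieved by adding noise, and one would like to know which noise distribution costs the least. Geng and Viswanath \cite{GV13} answered this for queries with values in $\R^2$, with sensitivity and cost both measured in $\ell^1$: the optimal density is a staircase-shaped function of the norm. Their theorem has since been extended to all dimensions and norms \cite{KSW25} and to all nondecreasing costs of the norm \cite{MDA26}.

The motivating example of \cite{GV13} is the histogram. Its values lie in a lattice, so the noise only has to hide shifts by lattice vectors. The real-valued theorems do not give the optimum for this problem. In dimension two, the optimal $\ell^1$ cost as $\e\to\infty$ is $\Theta(e^{-\e/3})$ for real-valued queries and $\Theta(e^{-\e})$ for integer-valued ones. The spheres of a lattice are also not dilates of each other, and there are norms on $\Z^2$ for which no staircase distribution is optimal (Section~\ref{sec:result}).

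In this work we solve the integer-valued problem for histograms and for their combinations over disjoint groups of individuals and over several attributes. The dimension, the sensitivity, the privacy level and the nondecreasing cost of the norm are all arbitrary. We show that a staircase distribution is exactly optimal among noise-adding mechanisms, and asymptotically minimax among all lattice-valued mechanisms. The main theorem is stated so that it also contains the real-valued results above.

\subsection{Related Work}

For a single count with sensitivity one, the geometric mechanism is optimal, up to post-processing, for Bayesian and minimax users \cite{GRS09,GS10}. The one-dimensional staircase mechanism appears in \cite{GV16,SD13}, and \cite{GV16} proves its optimality on both $\R$ and $\Z$.

In two dimensions, \cite{GV13} averages a noise distribution over $\ell^1$ spheres. To show that this preserves privacy, it constructs a nonnegative matrix with prescribed row and column sums between two spheres of $\Z^2$. Geng, Kairouz, Oh and Viswanath \cite{GKOV15} obtain optimality in higher dimensions subject to a conjectured lemma, which they prove in dimensions one and two. We take the idea of averaging over spheres from these papers. Kulesza, Suresh and Wang \cite{KSW25} prove optimality on $\R^d$ for every norm, refining the $K$-norm mechanism of Hardt and Talwar \cite{HT10}. Melbourne, Diaz and Asoodeh \cite{MDA26} treat all norm-monotone costs on $\R^d$ by rearrangement.

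The closest lattice result is due to Padakandla, Kumar and Szpankowski \cite{PKS20}. They determine the limiting optimal $\ell^1$ error for releasing the histogram of a large random database when one record may be replaced. In our notation this is the lattice $A_n$ with $\D=1$ and linear cost. Dharangutte, Gao, Gong and Yu \cite{DGGY23} propose Laplace-type noise on the lattice of vectors that preserve given totals. Corollary~\ref{cor:one} shows that its $\ell^1$ version is the optimal noise when the totals are over disjoint groups.

The combinatorial property we need is known as normalized matching. Harper \cite{Har74} and Hsieh and Kleitman \cite{HK73} showed that it passes to products of posets with log-concave rank sizes, and our coupling for $\ell^1$ sums is their theorem. To our knowledge the couplings for $A_n$ and for $\ell^\infty$ sums are new. The sphere sizes of $A_n$ are classical \cite{CS97}. Our auxiliary index in Step~1 is suggested by the staircase triangulation of the root polytope \cite{ABHPS11}.

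\subsection{Organization}

Section~\ref{sec:formulation} defines the lattices and the optimization problem. Section~\ref{sec:result} states the results, and Section~\ref{sec:gamma} evaluates the optimal cost. Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:rest} proves the uniqueness and minimax statements.

\section{Problem Formulation}\label{sec:formulation}

Throughout, $\e>0$, $b\triangleq e^{-\e}$ and $\N=\{0,1,2,\dots\}$.

\begin{definition}[\cite{DMNS06}]
A mechanism $\KM$ is $\e$-differentially private if $\Pr[\KM(D)\in S]\le e^\e\Pr[\KM(D')\in S]$ for all neighboring databases $D,D'$ and all measurable sets $S$.
\end{definition}

When one record is replaced by another, a histogram with $n+1$ bins changes by $e_i-e_j$. These vectors generate the root lattice
\begin{align}
A_n\triangleq\Big\{x\in\Z^{n+1}:\sum_i x_i=0\Big\},\qquad \|x\|\triangleq\tfrac12\|x\|_1 .
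\end{align}
Note that $A_1$ is $\Z$ with the absolute value. For normed lattices $G'$ and $G''$, let $G'\oplus_1G''$ and $G'\oplus_\infty G''$ denote $G'\times G''$ with the norms $\|x'\|+\|x''\|$ and $\max(\|x'\|,\|x''\|)$, respectively.

\begin{definition}
A \emph{histogram lattice} is a normed lattice obtained from the lattices $A_n$, $n\ge1$, by finitely many applications of $\oplus_1$ and $\oplus_\infty$, in any order.
\end{definition}

The norm of a histogram lattice takes exactly the values in $\N$. In each of the following examples, the nonzero changes that one record can cause are exactly the vectors of norm one.
\begin{center}
\begin{tabular}{lll}
\hline
Query & A record is & Lattice\\
\hline
histogram with $d$ bins & added or removed & $(\Z^d,\ell^1)$\\
histogram with $n+1$ bins & replaced & $A_n$\\
histograms of disjoint groups of public sizes & replaced within its group & $A_{n_1}\oplus_1\dots\oplus_1A_{n_m}$\\
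counts of $d$ binary attributes & replaced & $(\Z^d,\ell^\infty)$\\
histograms of $m$ categorical attributes & replaced & $A_{n_1}\oplus_\infty\dots\oplus_\infty A_{n_m}$\\
\hline
\end{tabular}
\end{center}
If neighboring databases may differ in up to $\D$ records, as when a user owns several records, the sensitivity is $\D$.

We treat two settings together:
\begin{itemize}
\item \emph{Lattice setting:} $G$ is a histogram lattice, $dx$ is counting measure, and $\D$ is a positive integer.
\item \emph{Real setting:} $G=\R^d$ with an arbitrary norm, $dx$ is Lebesgue measure, and $\D>0$.
\end{itemize}
Adding independent noise with distribution $\p$ on $G$ is $\e$-differentially private for all $G$-valued queries of sensitivity $\D$ if and only if
\begin{align}
\p(S)\le e^\e\,\p(S+t)\quad\text{for all measurable }S\subseteq G\text{ and all }t\in G\text{ with }\|t\|\le\D. \label{eq:dp}
\end{align}
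Let $\sP$ be the set of probability distributions satisfying \eqref{eq:dp}. Given a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$, we want to find
\begin{align}
V^*\triangleq\inf_{\p\in\sP}V(\p),\qquad\text{where}\quad V(\p)\triangleq\int_G\Phi(\|x\|)\,\p(dx)\in[0,\infty].
\end{align}

\section{Main Result}\label{sec:result}

For $\gamma\in[0,1)$, the staircase distribution $\p_\gamma$ has density
\begin{align}
f_\gamma(x)\triangleq\frac{b^{\lceil\|x\|/\D-\gamma\rceil}}{Z_\gamma},\qquad Z_\gamma\triangleq\int_G b^{\lceil\|x\|/\D-\gamma\rceil}\,dx .
\end{align}
A shift of norm at most $\D$ changes the exponent by at most one, so $\p_\gamma\in\sP$. In the lattice setting, $\p_\gamma$ depends only on $\lfloor\gamma\D\rfloor$.

\begin{theorem}\label{thm:main}
In both settings, for every $\e>0$ and every nondecreasing $\Phi\geq 0$,
\begin{align}
\inf_{\p\in\sP}V(\p)=\inf_{\gamma\in[0,1)}V(\p_\gamma).
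\end{align}
In particular, on every histogram lattice one of the $\D$ distributions $\p_0,\p_{1/\D},\dots,\p_{(\D-1)/\D}$ is optimal.
\end{theorem}

The case $G=(\R^2,\ell^1)$, $\Phi(r)=r$ is the main theorem of \cite{GV13}, and the real setting in general is due to \cite{KSW25,MDA26}. Our contribution is the lattice setting. It rests on the following theorem, in which $S_r\triangleq\{x\in G:\|x\|=r\}$.

\begin{theorem}\label{thm:path}
Every histogram lattice carries a random path $X_0,X_1,X_2,\dots$ such that, for all $r\in\N$, $X_r$ is uniform on $S_r$ and $\|X_{r+1}-X_r\|=1$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. For $G=(\Z^d,\ell^1)$, the joint law of $(X_{k_1},X_{k_2})$ solves the matrix filling problem of \cite{GV13}, up to scaling, in every dimension.

When $\D=1$, a single distribution is optimal for all costs.

\begin{corollary}\label{cor:one}
On a histogram lattice with $\D=1$, the distribution $\p_0(x)\propto e^{-\e\|x\|}$ minimizes $\p(\|x\|>r)$ over $\sP$ for all $r$ simultaneously. If $\Phi$ is nonconstant on $\N$ and $V^*<\infty$, then $\p_0$ is the only minimizer of $V$.
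\end{corollary}

Next we drop the assumption that the mechanism adds independent noise. Let $T$ be a finite set of record types, and identify a database with its vector of counts in $\DB_N\triangleq\{D\in\N^T:\sum_tD_t=N\}$. Fix a finite set $U=-U\subset\Z^T$ of vectors with zero sum, and call $D,D'$ neighbors if $D'-D\in U$. Let the query $Q:\Z^T\to G$ be additive, and assume that it uses its full sensitivity:
\begin{align}
Q(U)\cup\{0\}=\{t\in G:\|t\|\le\D\}. \label{eq:full}
\end{align}

\begin{theorem}\label{thm:minimax}
Let $G$ be a histogram lattice and assume \eqref{eq:full}. Then
\begin{align}
\lim_{N\to\infty}\ \inf_{\KM}\ \max_{D\in\DB_N}\E\,\Phi\big(\|\KM(D)-Q(D)\|\big)=\min_\gamma V(\p_\gamma),
\end{align}
where the infimum is over all $\e$-differentially private mechanisms from $\DB_N$ to $G$.
\end{theorem}

Each example in the table fits this model when up to $\D$ records may change. Addition and removal are modeled by a dummy type that contributes zero. Under replacement we subtract from each record the contribution of a fixed reference record of its group, so that $Q$ is $G$-valued. An output in $G$ is then an integer table with the correct public totals. Condition \eqref{eq:full} holds because, by Theorem~\ref{thm:path}, every vector of norm $r$ is a sum of $r$ vectors of norm one.

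For $(\Z^d,\ell^1)$ and $\Phi(r)=r$, Theorem~\ref{thm:minimax} also holds for mechanisms with outputs in $\R^d$. Indeed, unbiased random rounding of each coordinate to an adjacent integer preserves privacy and the expected $\ell^1$ distance to every integer vector. We make no claim about outputs outside $G$ in the other cases.

In the lattice setting, some hypothesis on the norm is necessary. Take $\Z^2$ with $\|x\|=2|x_1|+3|x_2|$, $\D=3$ and $\Phi(r)=r$. The nonzero shifts in \eqref{eq:dp} are $\pm e_1,\pm e_2$, so the distribution proportional to $b^{|x_1|+|x_2|}$ is feasible. Both marginals of any feasible distribution satisfy \eqref{eq:dp} on $\Z$ with sensitivity one. By Corollary~\ref{cor:one}, a feasible distribution is therefore optimal exactly when both marginals are proportional to $b^{|x_i|}$. The first marginal of $\p_\gamma$ is proportional to $b^{\lceil2|x_1|/3-\gamma\rceil}$. Hence no staircase distribution is optimal, for any $\e$.

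\section{Optimal Cost and Asymptotic Analysis}\label{sec:gamma}

For a histogram lattice, write $s_r\triangleq|S_r|$ and $v_r\triangleq s_0+\dots+s_r$, with $s_r=v_r=0$ for $r<0$. Theorem~\ref{thm:main} gives
\begin{align}
V^*=\min_{j\in\{0,\dots,\D-1\}}\ \frac{\sum_{r\ge0}\Phi(r)\,s_r\,b^{\lceil(r-j)/\D\rceil}}{\sum_{r\ge0}s_r\,b^{\lceil(r-j)/\D\rceil}}. \label{eq:value}
\end{align}
The sphere sizes are explicit. They are convolved under $\oplus_1$, the ball sizes $v_r$ are multiplied under $\oplus_\infty$, and for $A_n$ we have \cite{CS97,ABHPS11}
\begin{align}
\sum_{r\ge0}s_ry^r=(1-y)^{-n}\sum_{k=0}^n\binom nk^2y^k. \label{eq:growth}
\end{align}
For $A_n$ with $\D=1$ and $\Phi(r)=2r$, formula \eqref{eq:value} is the value found in \cite{PKS20}.

\begin{corollary}
Let $G$ be a histogram lattice of rank $n$, let $\Phi(r)=r$, and fix $\D$. As $\e\to0$, we have $V^*=(1+o(1))\,n\D/\e$. For all large $\e$ the distribution $\p_0$ is optimal, and
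\begin{align}
V^*=e^{-\e}\sum_{r=1}^\D r s_r+O(e^{-2\e}),\qquad\e\to\infty. \label{eq:low}
\end{align}
\end{corollary}

\begin{IEEEproof}
Each $V(\p_\gamma)$ is within a factor $e^{2\e}$ of the mean of $\|x\|$ under the weights $e^{-\e\|x\|/\D}$ on $G$. After multiplication by $\e/\D$, this mean is a ratio of Riemann sums on the span of $G$. As $\e\to0$ it tends to $\int\|x\|e^{-\|x\|}dx/\int e^{-\|x\|}dx=n$. As $\e\to\infty$, the terms $j\ge1$ of \eqref{eq:value} have positive limits, and the term $j=0$ has the expansion \eqref{eq:low}.
\end{IEEEproof}

For $(\Z^2,\ell^1)$, the leading term of \eqref{eq:low} is $\frac23\D(\D+1)(2\D+1)e^{-\e}$. Independent geometric noise costs $2/\sinh(\e/\D)\sim4e^{-\e/\D}$, and the optimum for real-valued queries is asymptotic to $2^{1/3}\D e^{-\e/3}$ \cite{GV13}.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:path}}\label{sec:proof}

\subsection{Outline of Proof}

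Call a lattice \emph{matched} if, for every $r\in\N$, the uniform distributions on $S_r$ and $S_{r+1}$ can be coupled at distance one. Gluing these couplings into a Markov chain gives the path of Theorem~\ref{thm:path}. There are four steps.
\begin{itemize}
\item Step 1 shows that $A_n$ is matched.
\item Step 2 shows that being matched, together with three growth conditions, is preserved by $\oplus_1$ and $\oplus_\infty$. This proves Theorem~\ref{thm:path}.
\item Step 3 uses the random path to reduce the optimization to functions of the radius.
\item Step 4 compares any such function with a mixture of staircases. This proves Theorem~\ref{thm:main}.
\end{itemize}

We use three standard facts. If $w$ and $w'$ are weights on the integers and $w'/w$ is nondecreasing (the value $\infty$ is allowed), then after normalization $w'$ stochastically dominates $w$. The quantile coupling turns stochastic inequalities into almost sure ones. A convolution of log-concave sequences without internal zeros is log-concave \cite{Hog74}.

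\subsection{Step 1}

Let $G=A_n$ and $\kappa\triangleq n(n+1)$. Coupling $S_0$ with $S_1$ is trivial. For $r\ge2$ we construct a random move $x\mapsto x-e_i+e_j$, with $x_i>0>x_j$, that takes the uniform distribution on $S_r$ to the uniform distribution on $S_{r-1}$.

Say that $x$ has \emph{type} $(p,q)$ if it has $p$ positive and $q$ negative coordinates. It then has $z=n+1-p-q$ zero coordinates. We first decide how the type should change, and then realize that change by a move on points.

For $r\ge1$, the positive and negative parts of $x\in S_r$ are compositions of $r$. So the number of points of type $(p,q)$ in $S_r$ is
\begin{align}
\frac{(n+1)!}{p!\,q!\,z!}\binom{r-1}{p-1}\binom{r-1}{q-1}. \label{eq:count}
\end{align}
The two binomial coefficients count pairs of subsets of $\{1,\dots,r-1\}$ of sizes $p-1$ and $q-1$. If the union of the pair has size $k-1$, then the two set differences and the intersection have sizes
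\begin{align}
g=k-q,\qquad h=k-p,\qquad c=p+q-1-k. \label{eq:ghc}
\end{align}
Hence \eqref{eq:count} equals $\sum_k\binom{r-1}{k-1}F_k(p,q)$, where
\begin{align}
F_k(p,q)\triangleq\frac{(n+1)!\,(k-1)!}{p!\,q!\,z!\,g!\,h!\,c!}
\end{align}
if $z,g,h,c\ge0$, and $F_k(p,q)\triangleq0$ otherwise. Let $F_k\triangleq\sum_{p,q}F_k(p,q)$ for $k\geq1$. Since $z+c=n-k$, we have $F_k=0$ for $k>n$. The type $(k,1)$ shows that $F_k>0$ for $1\le k\le n$. Define the probability distribution
\begin{align}
\mu_r(p,q,k)\triangleq\binom{r-1}{k-1}\frac{F_k(p,q)}{s_r}.
\end{align}
Under $\mu_r$, the pair $(p,q)$ is distributed as the type of a uniform point of $S_r$. The index $k$ has law $w_r(k)\triangleq\binom{r-1}{k-1}F_k/s_r$. Given $k$, the type has law $F_k(p,q)/F_k$, which does not depend on $r$.

The first lemma says how to change the type when $k$ is lowered.

\begin{lemma}\label{lem:face}
Let $2\le k\le n$, and let $(p,q)$ have law $F_k(p,q)/F_k$. Given $(p,q)$, draw $(\xi,\eta)\in\{0,1\}^2$ with probabilities
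\begin{align}
(\phi_{10},\phi_{01},\phi_{11},\phi_{00})=\frac{\big(pg(k+c),\ qh(k+c),\ pqc,\ gh(2k+c)\big)}{k^2(k-1)}. \label{eq:phi}
\end{align}
Then $(p-\xi,q-\eta)$ has law $F_{k-1}(\cdot,\cdot)/F_{k-1}$. Moreover,
\begin{align}
\phi_{10}+\phi_{11}=\frac{p(p-1)}{k(k-1)},\qquad\phi_{01}+\phi_{11}=\frac{q(q-1)}{k(k-1)},\qquad\frac{F_k}{F_{k-1}}=\frac{(n-k+1)(n+k)}{k^2}. \label{eq:marg}
\end{align}
\end{lemma}

\begin{IEEEproof}
From $p=k-h$ and $q=k-g$ we get $pg+qh=k(g+h)-2gh$ and $pq=k^2-k(g+h)+gh$. The four numerators in \eqref{eq:phi} therefore add up to $k^2(g+h+c)=k^2(k-1)$. Also $g(k+c)+qc=k(g+c)=k(p-1)$. This gives the first identity in \eqref{eq:marg}, and the second is symmetric.

When $k$ is lowered by one, the four outcomes change $(z,g,h,c)$ by
\begin{align*}
(1,-1,0,0),\qquad(1,0,-1,0),\qquad(2,0,0,-1),\qquad(0,-1,-1,1),
\end{align*}
respectively. So every outcome of positive probability lands in the support of $F_{k-1}(\cdot,\cdot)$. Fix a target $(p,q)$ in that support, and now let $z,g,h,c$ denote its parameters at index $k-1$. Its four possible predecessors contribute the following masses, each divided by $F_{k-1}(p,q)$ and with $\phi$ evaluated at the predecessor:
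\begin{align*}
\frac{F_k(p+1,q)\,\phi_{10}}{F_{k-1}(p,q)}&=\frac{z(k+c)}{k^2},&
\frac{F_k(p,q+1)\,\phi_{01}}{F_{k-1}(p,q)}&=\frac{z(k+c)}{k^2},\\
\frac{F_k(p+1,q+1)\,\phi_{11}}{F_{k-1}(p,q)}&=\frac{z(z-1)}{k^2},&
\frac{F_k(p,q)\,\phi_{00}}{F_{k-1}(p,q)}&=\frac{c(2k+c-1)}{k^2}.
\end{align*}
The right-hand side vanishes whenever the predecessor does not exist. The sum is $(z+c)(z+c+2k-1)/k^2$. Since $z+c=n-k+1$, it equals $(n-k+1)(n+k)/k^2$ for every target. This proves the remaining claims.
\end{IEEEproof}

Set $F_0\triangleq1$. Since $F_1=\kappa$ and $F_{n+1}=0$, we have
\begin{align}
(k+1)\frac{F_{k+1}}{F_k}=\frac\kappa{k+1}-k,\qquad0\le k\le n. \label{eq:ratio}
\end{align}
The second lemma says how often $k$ should be lowered.

\begin{lemma}\label{lem:tau}
Let $r\ge2$ and $m=\min(r,n)$. There are numbers $0=\tau_1\le\tau_2\le\dots\le\tau_m\le1$, with $\tau_r=1$ if $r\le n$, such that lowering $k$ by one with probability $\tau_k\frac{k(k-1)}{r(r-1)}$ takes $w_r$ to $w_{r-1}$.
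\end{lemma}

\begin{IEEEproof}
Define
\begin{align}
J_k\triangleq\sum_{j\ge k}\big(w_r(j)-w_{r-1}(j)\big),\qquad H_k\triangleq\frac{k(k-1)}{r(r-1)}\,w_r(k),
\end{align}
and let $\tau_k\triangleq J_k/H_k$ for $2\le k\le m$. Since $w_r(k)-J_k+J_{k+1}=w_{r-1}(k)$, it remains to check the stated properties of $\tau$.

Let $\ell=\min(r,n+1)\ge m$. We have $J_1=H_1=0$. We also have $J_\ell=H_\ell$, because both equal $w_r(r)$ if $\ell=r$ and both vanish if $\ell=n+1$. In particular $\tau_r=1$ if $r\le n$. For $t\in[0,1]$, put $\Gamma_k=J_k-tH_k$, so that
\begin{align}
\Gamma_1=0,\qquad\Gamma_\ell=(1-t)H_\ell\ge0. \label{eq:ends}
\end{align}
Let $\rho=s_r/s_{r-1}$. For $1\le k<\ell$ we have $w_{r-1}(k)>0$ and, using \eqref{eq:ratio},
\begin{align*}
\frac{w_r(k)}{w_{r-1}(k)}=\frac{r-1}{\rho(r-k)},\qquad
\frac{H_k}{w_{r-1}(k)}=\frac{k(k-1)}{r\rho(r-k)},\qquad
\frac{H_{k+1}}{w_{r-1}(k)}=\frac1{r\rho}\Big(\frac\kappa{k+1}-k\Big).
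\end{align*}
Since $k(k-1)=r(r-1)-(r-k)(r+k-1)$, it follows that
\begin{align}
\Gamma_{k+1}-\Gamma_k=\frac{w_{r-1}(k)}{r\rho}\,\psi_t(k),\qquad
\psi_t(k)\triangleq r\rho-(1-t)\frac{r(r-1)}{r-k}-t\Big(r-1+\frac\kappa{k+1}\Big).
\end{align}

The function $\psi_0$ is decreasing. So for $t=0$ the sequence $\Gamma$ first rises and then falls, and \eqref{eq:ends} gives $\Gamma\ge0$. Thus $\tau_k\ge0$. The function $\psi_1$ is increasing. So for $t=1$ the sequence $\Gamma$ first falls and then rises, and it vanishes at both ends. Thus $\tau_k\le1$.

Finally, suppose that $\tau_k>t>\tau_{k+1}$ for some $2\le k<m$. Then $\Gamma_1<\Gamma_k$, $\Gamma_k>\Gamma_{k+1}$ and $\Gamma_{k+1}<\Gamma_\ell$. Hence $\psi_t$ is negative at $k$ and positive somewhere on each side of $k$. This is impossible, because $\psi_t$ is concave on $[1,r)$.
\end{IEEEproof}

\begin{lemma}\label{lem:root}
$A_n$ is matched.
\end{lemma}

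\begin{IEEEproof}
\emph{The change of type.} Let $r\ge2$ and draw $(p,q,k)$ from $\mu_r$. With the probability given by Lemma~\ref{lem:tau}, lower $k$ and draw $(\xi,\eta)$ as in Lemma~\ref{lem:face}. Otherwise keep $k$ and set $\xi=\eta=0$. By the two lemmas the new triple has law $\mu_{r-1}$. So $(p-\xi,q-\eta)$ is distributed as the type of a uniform point of $S_{r-1}$.

Now fix $(p,q)$, and let $\E$ denote conditional expectation given this type. Put $\alpha=\frac{p-1}{r-1}$ and $\beta=\frac{q-1}{r-1}$. The description of $k$ and $c$ by two independent uniform subsets shows that
\begin{align}
\max(p,q)\le k\le r,\qquad c\le\min(p,q)-1,\qquad\bar c\triangleq\E c=(r-1)\alpha\beta. \label{eq:range}
\end{align}
By \eqref{eq:phi} and \eqref{eq:marg},
\begin{align}
\E\xi=\alpha\sigma_1,\qquad\E\eta=\beta\sigma_2,\qquad\E\xi\eta=\alpha\beta\sigma_{12}, \label{eq:moments}
\end{align}
where
\begin{align}
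\sigma_1\triangleq\frac pr\,\E\tau_k,\qquad\sigma_2\triangleq\frac qr\,\E\tau_k,\qquad\sigma_{12}\triangleq\frac{pq}{r\bar c}\,\E\Big[\frac{\tau_kc}k\Big].
\end{align}
If $\min(p,q)=1$, then $\alpha\beta=\E\xi\eta=0$, and we set $\sigma_{12}\triangleq\sigma_1\sigma_2$ instead. We claim that
\begin{align}
\max(0,\sigma_1+\sigma_2-1)\le\sigma_{12}\le\min(\sigma_1,\sigma_2). \label{eq:frechet}
\end{align}

This is clear if $\min(p,q)=1$, so assume $p,q\ge2$. As functions of $k$, $\tau_k$ is nondecreasing and $c$ is decreasing. Chebyshev's association inequality gives $\E[\tau_kc]\le\bar c\,\E\tau_k$. With $k\ge q$ this yields $\sigma_{12}\le\sigma_1$, and with $k\ge p$ it yields $\sigma_{12}\le\sigma_2$.

For the lower bound, $k\le r$ gives
\begin{align}
\sigma_1+\sigma_2-\sigma_{12}\le\E\Big[\tau_k\Big(\frac pr+\frac qr-\frac{pq}{r^2}\cdot\frac c{\bar c}\Big)\Big].
\end{align}
By \eqref{eq:range}, $c/\bar c\le\frac{r-1}{q-1}\le\frac{2r}q$, and likewise $c/\bar c\le\frac{2r}p$. So the subtracted term is at most $2\min(p,q)/r$, and the inner bracket is nonnegative. Replacing $\tau_k$ by $1$ bounds the right-hand side by $\frac pr+\frac qr-\frac{pq}{r^2}\le1$. This proves \eqref{eq:frechet}.

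\emph{The move on points.} Let $x$ be uniform among the points of type $(p,q)$ in $S_r$. Consider two rules for choosing a positive coordinate $i$:
\begin{itemize}
\item Rule 1 chooses each positive coordinate with probability $1/p$.
\item Rule 0, defined when $p<r$, chooses a positive coordinate $i$ with probability $(x_i-1)/(r-p)$.
\end{itemize}
The number of positive coordinates drops exactly when $x_i=1$. Under Rule~0 this never happens. Under Rule~1 it has probability $\binom{r-2}{p-2}/\binom{r-1}{p-1}=\alpha$. Define the rules for a negative coordinate $j$ in the same way, using $|x_j|$ and $q$.

Independently of $x$, select the pair of rules $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities
\begin{align*}
\sigma_{12},\qquad\sigma_1-\sigma_{12},\qquad\sigma_2-\sigma_{12},\qquad1-\sigma_1-\sigma_2+\sigma_{12}.
\end{align*}
These are nonnegative by \eqref{eq:frechet}. If $p=r$, then $k=r\le n$ and $\sigma_1=\tau_r=1$, so Rule~0 is not used for $i$. The case $q=r$ is symmetric. Apply the two selected rules independently, and move to $x-e_i+e_j$. The positive and negative compositions of $x$ are independent. So the resulting drop in type has the moments \eqref{eq:moments}, and hence the same law as $(\xi,\eta)$.

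It remains to see that, for fixed $(p,q)$ and fixed rules, the probability of arriving at $y\in S_{r-1}$ depends only on the type of $y$. The predecessors of $y$ are points $y+e_i-e_j$ with $i\ne j$. If $y$ has $p$ positive coordinates, then $i$ ranges over them. The probabilities of choosing $i$ then add up to $1$ under Rule~1, and to $\sum_{i:y_i>0}y_i/(r-p)=(r-1)/(r-p)$ under Rule~0. If $y$ has $p-1$ positive coordinates, then $i$ ranges over the zero coordinates of $y$, each with probability $1/p$ under Rule~1 and $0$ under Rule~0. The same holds for $j$. The number of available zero coordinates, or of ordered pairs of distinct ones, is determined by the type of $y$.

Thus, starting from a uniform point of $S_r$, the new point has the correct distribution of types and is uniform within each type. It is uniform on $S_{r-1}$.
\end{IEEEproof}

\subsection{Step 2}

To pass to sums we need to control the growth of the spheres. Let $\pi_r\triangleq s_r/v_r$ for $r\ge0$ and $\omega_r\triangleq s_r/v_{r-1}$ for $r\ge1$. Call a histogram lattice \emph{regular} if it is matched and satisfies the following conditions:
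\begin{align}
s_{r+1}/s_r\ &\text{ is nonincreasing for }r\ge0, \tag{G1}\label{G1}\\
(2r+1)\pi_r\ &\text{ is nondecreasing for }r\ge0, \tag{G2}\label{G2}\\
r\omega_r\ &\text{ is nonincreasing for }r\ge1. \tag{G3}\label{G3}
\end{align}
We note some consequences. By \eqref{G1}, $s_r$ is nondecreasing, since otherwise these positive integers would tend to zero. By \eqref{G2}, $r\pi_r$ is nondecreasing. Since $s_1\ge2$, we always have $\pi_1\ge2/3$, so \eqref{G2} also gives $\pi_r\ge2/(2r+1)$ for $r\ge1$. By \eqref{G3}, $v_r/v_{r-1}=1+\omega_r$ and $\pi_r=\omega_r/(1+\omega_r)$ are nonincreasing for $r\ge1$.

\begin{lemma}\label{lem:regular}
$A_n$ is regular.
\end{lemma}

\begin{IEEEproof}
It is matched by Lemma~\ref{lem:root}. By \eqref{eq:growth}, $(s_r)$ is a convolution of log-concave sequences, which gives \eqref{G1}.

For $r\ge1$, Step~1 gives $s_r=\sum_{k\ge1}F_k\binom{r-1}{k-1}$, and hence $v_r=\sum_{k\ge0}F_k\binom rk$. Therefore
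\begin{align*}
rs_r=\sum_kkF_k\binom rk=\sum_{k=0}^n\big(kF_k+(k+1)F_{k+1}\big)\binom{r-1}k .
\end{align*}
By \eqref{eq:ratio}, $r\omega_r$ is the mean of $\kappa/(k+1)$ under the weights $F_k\binom{r-1}k$. These weights increase stochastically with $r$, which gives \eqref{G3}.

Similarly,
\begin{align*}
(2r+1)s_r=\sum_{k=0}^n\big(2kF_k+(2k+3)F_{k+1}\big)\binom{r-1}k,\qquad v_r=\sum_{k=0}^n(F_k+F_{k+1})\binom{r-1}k .
\end{align*}
So $(2r+1)\pi_r$ is the mean of $2k+3-3\chi_k$ under the weights $(F_k+F_{k+1})\binom{r-1}k$, where
\begin{align*}
\chi_k\triangleq\frac{F_k}{F_k+F_{k+1}}=\frac{(k+1)^2}{\kappa+k+1}.
\end{align*}
These weights also increase stochastically with $r$. For \eqref{G2} on $r\ge1$, it thus suffices that $\chi_{k+1}-\chi_k\le2/3$ for $0\le k<n$. For $n=1$ this is an equality. For $n\ge2$,
\begin{align*}
\chi_{k+1}-\chi_k\le\frac{2k+3}{\kappa+k+2}\le\frac{2n+1}{(n+1)^2}\le\frac59 .
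\end{align*}
The remaining case is $\pi_0=1\le3\pi_1$.
\end{IEEEproof}

In the next two lemmas $G'$ and $G''$ are regular, and their quantities carry one and two primes. Let $(X'_i)$ and $(X''_j)$ be independent random paths in them, as in Theorem~\ref{thm:path}. A uniform point of a sphere of either sum can be generated as $(X'_I,X''_J)$, where the pair of radii $(I,J)$ has the appropriate law and is independent of the paths. To show that the sum is matched, it therefore suffices to couple the pairs of radii for $S_r$ and $S_{r+1}$ so that each radius increases by $0$ or $1$.

\begin{lemma}\label{lem:l1}
$G'\oplus_1G''$ is regular.
\end{lemma}

\begin{IEEEproof}
The coupling is the product theorem of \cite{Har74,HK73}; we include the short proof. On $S_r$, the first radius $I_r$ has weights $s'_is''_{r-i}$. By \eqref{G1}, $s''_{r+1-i}/s''_{r-i}$ is nondecreasing in $i$, so $I_{r+1}$ stochastically dominates $I_r$. By symmetry, $r+1-I_{r+1}$ dominates $r-I_r$. The quantile coupling then has $I_r\le I_{r+1}\le I_r+1$, as required.

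Condition \eqref{G1} holds because $s=s'*s''$. Next use $v=v'*s''=s'*v''$. For $i+j=r$, split the factors $2r+1=(2i+1)+2j$ and $r=i+j$ to get
\begin{align*}
(2r+1)\pi_r&=\frac{\sum_{i\ge0}(2i+1)\pi'_i\,v'_is''_{r-i}}{\sum_{i\ge0}v'_is''_{r-i}}+\frac{\sum_{j\ge0}2j\pi''_j\,v''_js'_{r-j}}{\sum_{j\ge0}v''_js'_{r-j}},\\
r\omega_r&=\frac{\sum_{i\ge1}i\omega'_i\,v'_{i-1}s''_{r-i}}{\sum_{i\ge1}v'_{i-1}s''_{r-i}}+\frac{\sum_{j\ge1}j\omega''_j\,v''_{j-1}s'_{r-j}}{\sum_{j\ge1}v''_{j-1}s'_{r-j}}.
\end{align*}
Each fraction is a mean under weights that increase stochastically with $r$, by \eqref{G1}. The averaged sequences are nondecreasing in the first line and nonincreasing in the second. This gives \eqref{G2} and \eqref{G3}.
\end{IEEEproof}

\begin{lemma}\label{lem:linf}
$G'\oplus_\infty G''$ is regular.
\end{lemma}

\begin{IEEEproof}
\emph{The coupling.} We have $v_r=v'_rv''_r$ and $s_r=s'_rv''_{r-1}+v'_rs''_r$. The case $r=0$ is trivial, so let $r\ge1$. On $S_r$ the radii satisfy $\max(I,J)=r$, and so they are determined by $\delta_r\triangleq I-J$. For $m\ge1$ we have $\Pr[\delta_r\ge m]=s'_rv''_{r-m}/s_r$. We claim that
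\begin{align}
\Pr[\delta_{r+1}\ge m+1]\le\Pr[\delta_r\ge m]\le\Pr[\delta_{r+1}\ge m],\qquad m\ge1. \label{eq:sandwich}
\end{align}
The first inequality holds because $s_r/s'_r=v''_{r-1}+s''_r/\pi'_r$ is nondecreasing in $r$. For the second, the odds
\begin{align*}
\frac{\Pr[\delta_r\ge1]}{\Pr[\delta_r\le0]}=\frac{s'_rv''_{r-1}}{v'_rs''_r}=\frac{r\pi'_r}{r\omega''_r}
\end{align*}
are nondecreasing in $r$ by \eqref{G2} and \eqref{G3}. So is $\Pr[\delta_r\ge m\mid\delta_r\ge1]=v''_{r-m}/v''_{r-1}$, because $v''_j/v''_{j-1}$ is nonincreasing in $j$. This proves \eqref{eq:sandwich}. By symmetry it also holds for $-\delta$.

Under the quantile coupling, $\delta_r=m\ge1$ now forces $\delta_{r+1}\in\{m,m+1\}$. The radii then move from $(r,r-m)$ to $(r+1,r-m+1)$ or $(r+1,r-m)$. Negative values are symmetric. If $\delta_r=0$, then $|\delta_{r+1}|\le1$. In every case each radius increases by $0$ or $1$.

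\emph{The growth conditions.} Since $1+\omega_r=(1+\omega'_r)(1+\omega''_r)$, the sequence $r\omega_r=r\omega'_r+r\omega''_r+(r\omega'_r)\omega''_r$ is nonincreasing. This is \eqref{G3}.

We next show that $(r+1)\pi_r$ is nondecreasing. We have $\pi_0=1\le2\pi_1$, so let $r\ge1$. From $1-\pi_r=(1-\pi'_r)(1-\pi''_r)$ we obtain
\begin{align*}
\frac{\pi_r}{\pi'_r\pi''_r}=\frac1{\pi'_r}+\frac1{\pi''_r}-1\le2r .
\end{align*}
Let $\lambda=\frac{2r+1}{2r+3}$. By \eqref{G2}, $\pi'_{r+1}\ge\lambda\pi'_r$ and $\pi''_{r+1}\ge\lambda\pi''_r$. Hence
\begin{align*}
\pi_{r+1}\ge1-(1-\lambda\pi'_r)(1-\lambda\pi''_r)=\lambda\big(\pi_r+(1-\lambda)\pi'_r\pi''_r\big)\ge\frac{(2r+1)^2(r+1)}{r(2r+3)^2}\,\pi_r\ge\frac{r+1}{r+2}\,\pi_r ,
\end{align*}
where the last step uses $(2r+1)^2(r+2)=r(2r+3)^2+2$.

Condition \eqref{G2} follows because $\frac{2r+1}{r+1}$ is increasing. Finally, $s_{r+1}/s_r$ is the ratio of the nonincreasing sequence $(r+1)\omega_{r+1}$ to the nondecreasing sequence $(r+1)\pi_r$. This gives \eqref{G1}.
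\end{IEEEproof}

By Lemmas~\ref{lem:regular}--\ref{lem:linf} and induction, every histogram lattice is regular. This proves Theorem~\ref{thm:path}.

\subsection{Step 3}

We now treat both settings of Theorem~\ref{thm:main}. Let $R$ be the set of radii, namely $\N$ or $[0,\infty)$. Let $\nu$ be the image of the measure $dx$ under the norm.

\begin{lemma}\label{lem:radial}
For every $\p\in\sP$, the law of $\|x\|$ under $\p$ has a bounded density $a:R\to[0,\infty)$ with respect to $\nu$ such that
\begin{align}
a(r)\le e^\e a(r')\quad\text{for all }r,r'\in R\text{ with }|r-r'|\le\D. \label{eq:radial}
\end{align}
\end{lemma}

\begin{IEEEproof}
First, $\p$ has a bounded density $f$ with $f(x)\le e^\e f(x+t)$ for all $x$ and all $\|t\|\le\D$. On a lattice this is immediate. On $\R^d$, averaging \eqref{eq:dp} over the ball $B_\D$ of radius $\D$ gives $\p(S)\le e^\e\,\mathrm{Vol}(S)/\mathrm{Vol}(B_\D)$. By Lebesgue's differentiation theorem we may then take $f(x)=\limsup_{m\to\infty}\p(x+B_{1/m})/\mathrm{Vol}(B_{1/m})$.

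On a lattice, let $(X_r)$ be the path of Theorem~\ref{thm:path}. On $\R^d$, let $X_r=rY/\|Y\|$ with $Y$ uniform on the unit ball. In both cases $\|X_r-X_{r'}\|\le|r-r'|$, and $\int_G\varphi(x)\,dx=\int_R\E\varphi(X_r)\,\nu(dr)$ for all measurable $\varphi\ge0$. So $a(r)\triangleq\E f(X_r)$ has the required properties.
\end{IEEEproof}

\subsection{Step 4}

Let $\p\in\sP$, and let $a$ be given by Lemma~\ref{lem:radial}. Fix a real number $V_0<\inf_\gamma V(\p_\gamma)$. It suffices to prove that $V(\p)\ge V_0$.

Let $R_0\triangleq\{r\in R:\Phi(r)<V_0\}$. If $R_0$ is empty there is nothing to prove. Otherwise it is an initial segment of $R$, and it is bounded because $V_0<\sup\Phi$. For $r\in\R$, define
\begin{align}
\tilde a(r)\triangleq\sup_{u\in R_0}a(u)\,b^{\lceil(r-u)/\D\rceil}.
\end{align}
This function is finite and nonincreasing, and $\tilde a(r+\D)=b\,\tilde a(r)$. It is $\nu$-integrable, since balls grow polynomially.

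For $r\in R_0$, the choice $u=r$ gives $\tilde a(r)\ge a(r)$. For $r\in R\setminus R_0$ and $u\in R_0$, we can go from $u$ to $r$ within $R$ in $\lceil(r-u)/\D\rceil$ steps of length at most $\D$. So \eqref{eq:radial} gives $\tilde a(r)\le a(r)$. Therefore $(\Phi-V_0)(a-\tilde a)\ge0$ on $R$, and
\begin{align}
V(\p)-V_0=\int(\Phi-V_0)\,a\,d\nu\ge\int(\Phi-V_0)\,\tilde a\,d\nu. \label{eq:compare}
\end{align}

It remains to write $\tilde a$ as a mixture of staircases. It agrees $\nu$-almost everywhere with its left-continuous version. On a lattice this is because it is a finite maximum of left-continuous functions, and on $\R^d$ it is because $\nu$ has no atoms. Write that version as $r\mapsto M([r,\infty))$ for a measure $M$ on $\R$. Then $M(S+\D)=b\,M(S)$ for all Borel sets $S$. For $\nu$-almost every $r$,
\begin{align}
\tilde a(r)=\int_{[0,\D)}\sum_{k\ge0}b^k\,\mathbf 1\{u+k\D\ge r\}\,M(du)=\frac1{1-b}\int_{[0,\D)}b^{\lceil(r-u)/\D\rceil}\,M(du).
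\end{align}
Interchanging the integrals, separately for $\Phi$ and for the constant $V_0$, we obtain
\begin{align}
\int(\Phi-V_0)\,\tilde a\,d\nu=\frac1{1-b}\int_{[0,\D)}Z_{u/\D}\,\big(V(\p_{u/\D})-V_0\big)\,M(du)\ge0 .
\end{align}
Together with \eqref{eq:compare}, this proves Theorem~\ref{thm:main}.

\section{Proof of Corollary \ref{cor:one} and Theorem \ref{thm:minimax}}\label{sec:rest}

\begin{IEEEproof}[Proof of Corollary \ref{cor:one}]
The first claim is Theorem~\ref{thm:main} with $\Phi$ an indicator function. For the second, let $\p$ be a minimizer with mass function $f$, and let $a(r)=\E f(X_r)$. By \eqref{eq:radial}, $L(r)\triangleq Z_0\,a(r)b^{-r}$ is nondecreasing. Let $Y,Y'$ be independent copies of $\|x\|$ under $\p_0$. Then $\E L(Y)=1$, and
\begin{align}
0=V(\p)-V(\p_0)=\tfrac12\,\E\big[(\Phi(Y)-\Phi(Y'))(L(Y)-L(Y'))\big].
\end{align}
The integrand is nonnegative, and every pair of values in $\N^2$ has positive probability. Taking $Y'=0$ and $Y$ arbitrarily large shows that $L$ is constant, so $a(r)=b^rf(0)$. Along the path we have $f(X_r)\ge b^rf(0)$, and the two sides have the same mean. Since $X_r$ is uniform on $S_r$, it follows that $f=b^rf(0)$ on $S_r$. Hence $\p=\p_0$.
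\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:minimax}]
Adding the best staircase noise has cost $V^*$ at every database. For the lower bound we average over databases, as in the classical Hunt--Stein argument. Let $\KM_N$ be any sequence of private mechanisms, and define
\begin{align}
p_N(x)\triangleq\frac1{|\DB_N|}\sum_{D\in\DB_N}\Pr[\KM_N(D)=Q(D)+x],\qquad x\in G.
\end{align}
The worst-case cost of $\KM_N$ is at least $V(p_N)$. Pass to a subsequence along which $V(p_N)$ tends to its lower limit and $p_N$ converges pointwise. Call the limit $p$, and let $m\le1$ be its total mass.

Let $0<\|t\|\le\D$. By \eqref{eq:full}, $t=Q(u)$ for some $u\in U$. Whenever $D$ and $D+u$ both lie in $\DB_N$,
\begin{align*}
\Pr[\KM_N(D)=Q(D)+x]\le e^\e\Pr[\KM_N(D+u)=Q(D+u)+x-t].
\end{align*}
If $D\in\DB_N$ and $D+u\notin\DB_N$, then some coordinate of $D$ is less than $\|u\|_\infty$. The fraction of such $D$ is $O(1/N)$. Averaging over $D$ and taking the limit gives $p(x)\le e^\e p(x-t)$. If $m>0$, then $p/m\in\sP$. Hence $\sum_x\Phi(\|x\|)p(x)\ge mV^*$, with the convention $0\cdot\infty=0$.

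For every $r$, the mass of $p_N$ outside the ball of radius $r$ has a limit of at least $1-m$. Therefore
\begin{align}
\lim_NV(p_N)\ge\sum_{\|x\|\le r}\Phi(\|x\|)\,p(x)+(1-m)\Phi(r).
\end{align}
Letting $r\to\infty$ gives $\lim_NV(p_N)\ge mV^*+(1-m)\sup\Phi\ge V^*$. By Theorem~\ref{thm:main}, $V^*=\min_\gamma V(\p_\gamma)$.
\end{IEEEproof}

\end{document}
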